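\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bp{\mathbf{p}}
\def\cB{\mathcal{B}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\ep{\varepsilon}
\def\Bin{\mathrm{Binom}}

\title{Learning the Center of Heterogeneous Discrete Distributions:\\
Trading Communication for Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $T$ clusters of $n$ users draw data from sparse perturbations of a central distribution on $d$ symbols, and that each user sends $b$ bits to a server.
Prior work has shown that independent hashing is nearly optimal for learning the individual distributions.
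We ask how well the center itself can be learned, and find that the answer depends on the number $r$ of random bits shared within a cluster.
If each entry is perturbed in at most an $\ep$ fraction of the clusters and $b+r\le\log_2d$, then, under explicit size conditions, the minimax squared error is of order
\[
\frac{d}{2^bTn}+\frac{\ep^2d}{2^{b+r}\,n\,\ln(e+\ep^2T/2^r)}.
\]
In the error caused by heterogeneity, one shared random bit per cluster thus replaces one transmitted bit per user, up to the logarithm.
With $\log_2d$ shared bits, our method FOCUS improves on every independent encoding scheme by a factor as large as $d/2^b$. More randomness and sequential interaction give no further gain.
Our upper and lower bounds match up to absolute constants, in both the $\ell_2$ and $\ell_1$ norms.
\end{abstract}

\section{Introduction}

Data collected from many groups of users often share a common pattern, from which each group departs in a few places.
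Huang, Lee, Dobriban and Hassani \cite{HLDH} model this by $T$ clusters of $n$ users. The distribution $\bp^t$ of cluster $t$ differs from a central distribution $\bp^\star$ in at most $s$ of its $d$ entries, and each user describes one sample using $b$ bits.
Their method SHIFT hashes the samples independently, estimates $\bp^\star$ by a median, and fine-tunes the result for each cluster.
For large $n$, it learns every $\bp^t$ at the minimax rate, up to logarithms.

This paper considers the center $\bp^\star$ as the target. It is the baseline against which departures are measured, and it is what one hands to a new cluster.
When each entry is perturbed in $O(sT/d)$ clusters, a corollary in \cite{HLDH} bounds the squared error of SHIFT for the center by
\begin{equation}\label{eq:shift}
\tilde O\Big(\frac{s^2}{d2^bn}+\frac d{2^bTn}+\frac d{n^2}\Big).
\end{equation}
The first term does not decrease with $T$. With $\ep=s/d$, it equals $(\ep^2/n)\cdot(d/2^b)$, the squared bias of a median times the usual price of compression.
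\emph{Must the costs of heterogeneity and compression multiply?}

We show that they must if the users encode independently, and need not if the users of a cluster share a short random seed.
For homogeneous data, by contrast, shared randomness does not change the rate of learning \cite{ACT,BHO}.
The seed lets a whole cluster report on a small random set of symbols, which it then measures as precisely as without compression.
Because the set is random, the perturbations cannot be concentrated on it.
Table \ref{tab} gives the resulting rates.

\begin{table}[t]
\centering
\caption{\small Squared $\ell_2$ error for the center when $\ep=s/d$. Here $L$ is the logarithm defined in \eqref{eq:par}. The last two rows assume \eqref{eq:cond} and hide only absolute constants.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Result & Shared Bits per Cluster & Estimation Error & Bound Type\\
\midrule
SHIFT \cite{HLDH} & $0$ & $\tilde O\big(\frac{s^2}{d2^bn}+\frac d{2^bTn}+\frac d{n^2}\big)$ & Upper\\
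\midrule
Theorems \ref{thm:up}, \ref{thm:low} & $0\le r\le\log_2d-b$ & $\Theta\big(\frac{s^2}{d2^{b+r}nL}+\frac d{2^bTn}\big)$ & Upper and lower\\[1mm]
Theorems \ref{thm:up}, \ref{thm:low} & Unlimited, interactive & $\Theta\big(\frac{s^2}{d^2nL}+\frac d{2^bTn}\big)$ & Upper and lower\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We propose a non-interactive method and bound its error for all sample sizes and seed lengths (Theorem \ref{thm:up}). It improves on \eqref{eq:shift} by a factor of up to $d/2^b$, and by a further logarithm.
\item We prove a matching lower bound for every seed length, and for interactive protocols (Theorem \ref{thm:low}). In particular, \eqref{eq:shift} is optimal up to logarithms among independent encodings in this regime.
\item We find the squared $\ell_2$ rate for uncompressed data for all $n$ and $T$ (Theorem \ref{thm:raw}). It levels off at order $\ep^2/n^2$ as $T\to\infty$. One-bit messages attain it once $T\ge d^2/\ep^2$.
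\item We determine, up to one logarithm, the rate of transfer to a new cluster that may be larger than the old ones (Corollary \ref{cor}). The transfer upper bound of \cite{HLDH} excludes this case.
\end{itemize}

\subsection{Related Works}

\paragraph{Sparse heterogeneity.}
The closest work is \cite{HLDH}, whose model we use. Sparse departures from a global parameter also appear in regression and bandits \cite{XB,HXLHBD}. In these works the center is an intermediate estimate, and the lower bounds concern the individual tasks.

\paragraph{Communication and shared randomness.}
For $N$ homogeneous users and large $N$, the minimax squared error is of order $d/(2^bN)$ \cite{HMOW,BHO}. We use the block encoding of \cite{HMOW} and the Fisher information method of \cite{BHO}.
Shared randomness is known to help in identity testing \cite{ACT}, where the dependence on the seed length is given in \cite{ACHST}. It also reduces the communication needed for private heavy hitter estimation \cite{AS}.

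\paragraph{Robust estimation and mixtures.}
When an $\ep$ fraction of batches of size $n$ is adversarial, an $\ell_1$ error of order $\ep/\sqrt n$ is unavoidable \cite{QV}, and local privacy multiplies it by a dimension factor \cite{CS}. Here every cluster may be perturbed, but its data are still i.i.d.\ samples.
This resembles mean-shift contamination \cite{KG,DIKL}. Kotekal and Gao \cite{KG} obtain the gain $\ln(e+\ep^2T)$ over the median for a scalar Gaussian mean, and report independent work of Carpentier and Verzelen. Our logarithm is the same phenomenon, and our prior is a polynomial analogue of their Fourier construction.
The resolutions $1/n$ and $1/\sqrt{n\ln T}$ of binomial mixtures are known from \cite{TKV,VKVK}. The use of unbiased estimates of Chebyshev polynomials follows \cite{VKVK}.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, $\cP_d$ for the probability simplex, and $(N)_j=N(N-1)\cdots(N-j+1)$.
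The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants only, while $\tilde O$ also hides logarithms.

\section{Problem Setup}

User $j\in[n]$ of cluster $t\in[T]$ holds a sample $X^{t,j}\sim\bp^t$, and all samples are independent. The user sends a message $Y^{t,j}\in[2^b]$, where $2\le2^b\le d$. The server outputs an estimate $\widehat\bp^\star$ of the center.

\paragraph{Model of heterogeneity.}
Let $\cB_k=\{t:p^t_k\ne p^\star_k\}$. The center is identifiable only if these sets are restricted. For $0<\ep\le1/5$, let $\cM(s,\ep)$ consist of all $(\bp^\star,\bp^1,\dots,\bp^T)$ with
\[
\|\bp^t-\bp^\star\|_0\le s\quad\text{for all }t\in[T],\qquad|\cB_k|\le\ep T\quad\text{for all }k\in[d].
\]
The setting of \eqref{eq:shift} is $\ep=\Theta(s/d)$.

\paragraph{Protocols.}
In a \emph{protocol with $r$-bit seeds}, $Y^{t,j}=W^{t,j}(X^{t,j},U^t,V^{t,j})$.
The cluster seeds $U^t\in\{0,1\}^r$ may have any joint law.
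The personal seeds $V^{t,j}$ have unlimited length and are independent of each other and of the cluster seeds.
All seeds are independent of the data and known to the server. The independent hash functions of SHIFT are personal seeds, so SHIFT has $r=0$.

In an \emph{interactive protocol}, the users speak once each, in any fixed order. They may use all earlier messages and unlimited public randomness. We write $r=\infty$ for this case.
As usual, the worst-case distributions may depend on the protocol, but not on the realized seeds.

Our rates are expressed through
\begin{equation}\label{eq:par}
D=\frac d{2^b},\quad G=\min\{2^r,D\},\quad H=\frac DG,\quad L=\ln\Big(e+\frac{\ep^2T}G\Big),\quad
\rho_r=\frac D{Tn}+\frac{\ep^2H}{n\min\{n,L\}}.
\end{equation}

\section{Algorithm}

We begin with the encoding.
Let $g$ be the largest power of two not exceeding $\min\{G,T\}$, and let $h=\lceil d/((2^b-1)g)\rceil\le3D/g$.
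Partition $[d]$ into $g$ \emph{sectors}, each made of $h$ possibly empty \emph{blocks} of at most $2^b-1$ symbols.

Let $\ell\ge0$ be the largest integer with $2\cdot8^\ell\le n+1$.
For each \emph{level} $i=0,\dots,\ell$, every cluster forms $4^i$ \emph{teams} of $n_i=8^{\ell-i}$ users.
This takes fewer than $2\cdot8^\ell$ users, so all teams can be disjoint. Moreover, $n_0>n/16$.
The seeds $U^t$ are independent and uniform on $\mathbb Z_g$.
\begin{description}
\item[(Encoding)] At level $i$ of cluster $t$, team $c\in\{0,\dots,4^i-1\}$ is assigned sector $U^t+c\bmod g$. Each of its users picks a uniform block of that sector with the personal seed. The user sends the position of the sample in that block, or a null symbol if the sample lies outside it.
\item[(Decoding)] For each symbol $k$ and each team, count the number $N$ of its users who reported $k$.
\end{description}

\subsection{The FOCUS Method}

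Our estimator uses \textbf{f}actorial m\textbf{o}ments from \textbf{c}oordinated \textbf{us}ers (FOCUS).
It treats each symbol $k$ separately, so we drop $k$ from the notation.
Set $q=p_k^\star/h$, $q^t=p^t_k/h$ and $m_i=4^iT/g\ge1$.
Define a linear functional on polynomials of degree at most $n_i$ by
\[
\widehat M_i[1]=1,\qquad\widehat M_i[x^j]=\frac1{m_i}\sum_{\text{teams at level }i}\frac{(N)_j}{(n_i)_j}\quad(1\le j\le n_i),
\]
where the sum runs over all clusters. Then $\widehat M_i[P]$ is unbiased for $M[P]=T^{-1}\sum_tP(q^t)$.

Most of the $q^t$ equal $q$, so we look for their mode with a polynomial kernel.
For an integer $J\ge1$ and $\phi\in[0,\pi/2]$, let
\[
F(\psi)=\Big(\frac{\sin J\psi}{J\sin\psi}\Big)^2,\qquad
\Psi_{J,\phi}(\sin^2\psi)=1-\big(1-F(\psi-\phi)\big)\big(1-F(\psi+\phi)\big).
\]
The last expression is an even trigonometric polynomial in $2\psi$. Hence $\Psi_{J,\phi}$ is a polynomial, of degree at most $2J-2$. We take $J_i=\lceil\tau_i/4\rceil$, where
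\[
\tau_0=\min\big\{n_0,\sqrt{n_0\max\{1,L/24\}}\big\},\qquad\tau_i=\sqrt{n_i}\quad(i\ge1).
\]
Since $4J_i-3\le\lceil\tau_i\rceil\le\min\{n_i,2\tau_i\}$, every step of Algorithm \ref{alg} is well defined.

\begin{algorithm}[t]
\caption{FOCUS: Factorial mOments from Coordinated USers}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} the counts of all teams
\FOR{$k=1,\dots,d$}
\STATE $\triangleright$ Stage I: Localization
\FOR{$i=0,\dots,\ell$}
\STATE $\phi_i\leftarrow$ a maximizer of $\widehat M_i[\Psi_{J_i,\phi}]$ over $\phi\in[0,\pi/2]$
\STATE $\cI_i\leftarrow\{\sin^2\psi:\psi\in[0,\pi/2],\ |\psi-\phi_i|\le\pi/J_i\}$ \hfill(note that $\cI_\ell=[0,1]$)
\ENDFOR
\STATE $\triangleright$ Stage II: Local Averaging
\STATE $\check q\leftarrow\widehat M_0[x\Psi_{J_0,\phi_0}^2]\,/\,\widehat M_0[\Psi_{J_0,\phi_0}^2]$, or $0$ if the denominator vanishes
\STATE $\widehat q_k\leftarrow$ the projection of $\check q$ onto $\cI_i\cap\dots\cap\cI_\ell$, for the least $i$ making this set non-empty
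\ENDFOR
\STATE \textbf{output:} the Euclidean projection $\widehat\bp^\star$ of $(h\widehat q_k)_{k\in[d]}$ onto $\cP_d$
\end{algorithmic}
\end{algorithm}

\subsection{Error of FOCUS}

\begin{theorem}\label{thm:up}
For all $n,T\ge1$ and $r,s\ge0$, FOCUS is a protocol with $r$-bit seeds, and on every instance in $\cM(s,\ep)$,
\[
\E\|\widehat\bp^\star-\bp^\star\|_2^2=O(\rho_r),\qquad\E\|\widehat\bp^\star-\bp^\star\|_1=O(\sqrt{d\rho_r}).
\]
\end{theorem}

The first term of $\rho_r$ is the rate for $Tn$ homogeneous users, and the second is the cost of heterogeneity.
Once $2^r\ge D$, we have $H=1$, so the two costs add instead of multiplying.
The method does not use $s$, and it uses $\ep$ only through $\tau_0$. If $\ep$ is unknown, the choice $\tau_0=\sqrt{n_0}$ gives the same bound with $L$ replaced by $1$, by the same proof.

\subsubsection{Highlights of Theoretical Analysis}

A perturbed cluster affects the local average only if $q^t$ is within about one kernel width of $q$. The bias is therefore $\ep$ times this width, which shrinks as $J_0$ grows.
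The degree is limited by the size of the unbiased estimates of Chebyshev polynomials.
The bound $(n+1)e^{j^2/n}$ of \cite[Lemma 4.4]{VKVK} does not suffice here, since only $O(1)$ large teams may observe a symbol. Lemma \ref{lem:cheb} gives $4^{j^2/n}$, with no prefactor.

When few large teams observe a symbol, they might all be perturbed. The higher levels guard against this. From one level to the next, our bound on the squared error after a failure grows by a factor of $8$, while that on its probability falls by a factor of $16$. Thus no logarithm is lost.
Similar schedules are used in phase estimation \cite{KLY}, and intersecting intervals is a device from adaptive estimation \cite{GN}.

Finally, the error at each entry is proportional to a weight, and the simplex constraint bounds the sum of the weights. This avoids an extra factor of $d$ from rare symbols.

\section{Lower Bounds}

Our main lower bound assumes
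\begin{equation}\label{eq:cond}
s\ge\ep d\ge\ln(2T),\qquad\ep T\ge\ln d,\qquad n\ge dHL,\qquad Tn\ge dD.
\end{equation}
The first two conditions allow randomly placed perturbations to respect both constraints of $\cM(s,\ep)$. The other two ensure that the entries of a nearly uniform distribution are above the noise level. The last one is also the usual condition for homogeneous data \cite{BHO}.

\begin{theorem}\label{thm:low}
Let $r\in\{0,1,\dots,\infty\}$ and assume \eqref{eq:cond}. For every protocol with $r$-bit seeds (every interactive protocol if $r=\infty$) and every estimator,
\[
\sup_{\cM(s,\ep)}\E\|\widehat\bp^\star-\bp^\star\|_2^2=\Omega(\rho_r),\qquad
\sup_{\cM(s,\ep)}\E\|\widehat\bp^\star-\bp^\star\|_1=\Omega(\sqrt{d\rho_r}).
\]
\end{theorem}

For example, take $b=1$, $s=\ep d=d^{3/4}$, $T=d^2$ and $n=d^3$. Then the minimax squared error for $r=0$ is $\Theta(d)$ times that for $r=\lceil\log_2d\rceil$.

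The proof uses a prior adapted to the protocol. Cluster $t$ perturbs a pair of symbols with a probability that grows as the square root of the information it could send about that pair under any value of its seed. With $2^r$ possible seeds, it cannot threaten to measure all pairs precisely.
The perturbations make the first $J$ moments independent of the center.
Lemma \ref{lem:fisher} shows that this multiplies the \emph{communication-constrained} bound on the Fisher information by $O(4^{-J})$, even under interaction. Using the moment bound and the communication bound separately would not give the logarithm $L$.

The next bound needs no size conditions.

\begin{theorem}\label{thm:raw}
Let $s\ge2$ and $n,T\ge1$. Every estimator, even one that sees all the samples, satisfies
\[
\sup_{\cM(s,\ep)}\E\|\widehat\bp^\star-\bp^\star\|_2^2=\Omega\Big(\frac1{Tn}+\frac{\ep^2}{n\min\{n,\ln(e+\ep^2T)\}}\Big).
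\]
\end{theorem}

Theorem \ref{thm:up} with $b=\lfloor\log_2d\rfloor$ matches this bound.
It also matches it for every $b\ge1$ when $2^r\ge D$ and $\ep^2T\ge D^2$, since then $\ep^2T/D\ge\sqrt{\ep^2T}\ge1$.

Finally, the error for the center governs transfer to a large new cluster.

\begin{corollary}\label{cor}
Assume \eqref{eq:cond} and $2\le s\le d$. Add a cluster of $\tilde n\ge\max\{2^b\ln(d\tilde n),s^2/2^b\}$ users with $\|\bp^{T+1}-\bp^\star\|_0\le s$. Up to a factor $O(\ln(d\tilde n))$ in the first term and constants in the second, the minimax squared $\ell_2$ error for $\bp^{T+1}$ with $r$-bit seeds is
\[
\frac{\max\{2^b,s\}}{2^b\tilde n}+\min\Big\{\rho_r,\frac d{2^b\tilde n}\Big\}.
\]
\end{corollary}

\section{Conclusion and Future Directions}

Under \eqref{eq:cond}, we have determined how the error for the central distribution depends on heterogeneity, communication and shared randomness.
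Our results are theoretical, and we have not optimized the constants.
The rates for small clusters with short seeds remain open. So do the rates for short seeds when $\ln T\gg s$, where joint moments of several entries may exploit the sparsity of each cluster. Our lower bound in Theorem \ref{thm:low} also does not cover protocols in which a user speaks several times.

\appendix

\section{Properties of the Encoding}

For each symbol $k$, define the weight $u=u_k=q+(\ep T)^{-1}\sum_{t\in\cB_k}q^t$, and let $v_i=\min\{1,n_iu\}$.

\begin{lemma}\label{lem:enc}
\begin{enumerate}
\item We have $\sum_ku_k\le2/h$.
\item Fix a symbol and a level $i$. After zeros are discarded, the multiset of counts has the same law as that of independent variables $(N_\omega)$ such that, whenever $f(0)=0$,
\[
\sum_\omega\E f(N_\omega)=\frac{m_i}T\sum_t\E f(\Bin(n_i,q^t)).
\]
In particular, $\widehat M_i$ is unbiased for $M$, and $\sum_\omega\PP(N_\omega\ne0)\le m_iv_i$.
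\end{enumerate}
\end{lemma}
\begin{proof}
The distributions $\bp^t$ and $\bp^\star$ give equal mass to the set where they differ. Hence
$\sum_k\sum_{t\in\cB_k}p_k^t=\sum_k|\cB_k|p_k^\star\le\ep T$, which gives part 1.

A team of cluster $t$ has count $\Bin(n_i,q^t)$ if it is assigned the sector of $k$, and zero otherwise.
If $4^i\le g$, each cluster has one such team with probability $4^i/g=m_i/T$, and none otherwise, independently across clusters. We take one variable per cluster.
If $4^i>g$, then $g$ divides $4^i$. For any seeds, each cluster then has exactly $m_i/T$ such teams, and their counts are independent.
The last claims follow from $\E(\Bin(n,q))_j=(n)_jq^j$ and $T^{-1}\sum_tq^t\le u$.
\end{proof}

\section{General Lemmas}

Let $C_j$ be the shifted Chebyshev polynomial, $C_j(\sin^2\psi)=\cos2j\psi$.

\begin{lemma}\label{lem:cheb}
For $1\le j\le n$, the unique unbiased estimator $\widetilde C_j(N)$ of $C_j(q)$ from $N\sim\Bin(n,q)$ satisfies $|\widetilde C_j|\le4^{j^2/n}$.
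\end{lemma}
\begin{proof}
Put $y=1-2N/n$ and $z=1-2q$, and let $c_j(z)=C_j(q)$ be the usual Chebyshev polynomial.
If a statistic $f$ has mean $\bar f(z)$, differentiating the binomial likelihood gives $\E[yf]=z\bar f+(1-z^2)\bar f'/n$.
Recall that $2zc_j=c_{j+1}+c_{j-1}$ and $2(1-z^2)c_j'=j(c_{j-1}-c_{j+1})$. It follows that the $\widetilde C_j$ are the polynomials in $y$ given by $\widetilde C_0=1$, $\widetilde C_1=y$ and
\[
(n-j)(\widetilde C_{j+1}-y\widetilde C_j)=-(n+j)(\widetilde C_{j-1}-y\widetilde C_j),\qquad1\le j<n.
\]
For real $|y|<1$, let $E_j=\widetilde C_j^2-2y\widetilde C_j\widetilde C_{j-1}+\widetilde C_{j-1}^2$. Then $E_1=1-y^2$ and
\[
E_j=(\widetilde C_{j-1}-y\widetilde C_j)^2+(1-y^2)\widetilde C_j^2,\qquad
E_{j+1}=(\widetilde C_{j+1}-y\widetilde C_j)^2+(1-y^2)\widetilde C_j^2.
\]
Thus $E_{j+1}\le(\frac{n+j}{n-j})^2E_j$, and so $|\widetilde C_j|\le\prod_{l=1}^{j-1}\frac{n+l}{n-l}$. By continuity this holds for $|y|=1$ too. The logarithm of the product is at most
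\[
n\int_0^{j/n}\ln\frac{1+x}{1-x}\,dx=n\sum_{l\ge1}\frac{(j/n)^{2l}}{l(2l-1)}\le\frac{j^2}n\ln4.\qedhere
\]
\end{proof}

\begin{lemma}[Moving an atom without changing moments]\label{lem:prior}
Let $J\ge1$ be an integer, and let $a,R>0$ satisfy $\eta:=24Ja/R\le1/2$. There are probability measures $\pi_\mu=(1-\eta)\delta_\mu+\nu_\mu$ on $[-R,R]$, for $|\mu|\le a$, with $\nu_\mu\ge0$, whose first $J$ moments do not depend on $\mu$. The map $\mu\mapsto\nu_\mu$ is continuously differentiable, and its derivative $\dot\nu_\mu$ has total absolute mass at most $12J/R$.
\end{lemma}
\begin{proof}
Let $\Phi_J$ be the Fej\'er probability density on $[-\pi,\pi]$, with Fourier coefficients $(1-|l|/J)_+$. The de la Vall\'ee Poussin kernel $\cV=2\Phi_{2J}-\Phi_J$ reproduces trigonometric polynomials of degree at most $J$, and $\|\cV\|_1\le3$.
Bernstein's inequality $\|f'\|_1\le\deg(f)\|f\|_1$ for trigonometric polynomials \cite{Z} gives $\|\cV'\|_1\le6J$.

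Let $\theta=\arcsin(\mu/R)$, so that $|\theta|\le2a/R$ and $d\theta/d\mu\le2/R$.
The function $\phi\mapsto\int_{-2a/R}^{2a/R}|\cV'(\phi-z)|\,dz$ dominates $|\cV(\phi-\theta)-\cV(\phi)|$ and has integral at most $\eta$. Add a constant to it to obtain a function $w$ with integral $\eta$.
Let $\nu_\mu$ be the image under $\phi\mapsto R\sin\phi$ of the non-negative density
\[
w(\phi)-(1-\eta)\big(\cV(\phi-\theta)-\cV(\phi)\big).
\]
For $\deg P\le J$, we get $\int P\,d\pi_\mu=(1-\eta)P(0)+\int P(R\sin\phi)w(\phi)\,d\phi$, which does not depend on $\mu$. The derivative of the density has $L^1$ norm at most $(2/R)\cdot6J$.
\end{proof}

\begin{lemma}[Van Trees inequality; \cite{GL}]\label{lem:vt}
Consider positive probability mass functions on a finite set that are continuously differentiable in $\mu\in[-a,a]$, with Fisher information $I(\mu)$. If $\mu$ has density $a^{-1}\cos^2(\pi\mu/2a)$, then every estimator satisfies $\E(\widehat\mu-\mu)^2\ge(\E I(\mu)+\pi^2/a^2)^{-1}$.
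\end{lemma}

\section{Analysis of FOCUS}

Fix a symbol and write $q=\sin^2\theta$ with $\theta\in[0,\pi/2]$. If $x=\sin^2\psi$ and $\sigma=|\sin(\psi-\theta)|$, then
\begin{equation}\label{eq:angle}
|x-q|=\sigma|\sin(\psi+\theta)|\le\sigma(2\sqrt q+\sigma).
\end{equation}
We have $0\le F\le1$, $F(0)=1$ and $\pi^{-1}\int_0^\pi F=1/J$. Also, $\sin(\psi+\phi)\ge|\sin(\psi-\phi)|$ for $\psi,\phi\in[0,\pi/2]$. Thus $\Psi=\Psi_{J,\phi}$ satisfies $\Psi(\sin^2\phi)=1$ and
\begin{equation}\label{eq:kernel}
0\le\Psi(\sin^2\psi)\le\min\Big\{1,\frac2{J^2\sin^2(\psi-\phi)}\Big\}\ \text{ on }[0,\pi/2],\qquad
\frac1\pi\int_0^\pi\Psi(\sin^2\psi)\,d\psi\le\frac2J.
\end{equation}
We measure the noise at level $i$ by
\[
\Xi_i^2=\frac1{J_i}\sum_{j=1}^{4J_i-3}\big(\widehat M_i[C_j]-M[C_j]\big)^2,\qquad\text{and set }B_i=4^{4\tau_i^2/n_i}.
\]

\begin{lemma}\label{lem:noise}
We have $\E\Xi_i^2\lesssim B_i^2v_i/m_i$ and $\E\Xi_i^4\lesssim B_i^4v_i/m_i^2$.
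Moreover, if $\deg P\le4J_i-3$ and $|P|\le A\Psi_{J_i,\phi}$ on $[0,1]$ for some $A$ and $\phi$, then $|\widehat M_i[P]-M[P]|\le2A\Xi_i$.
\end{lemma}
\begin{proof}
Let $Z_\omega=J_i^{-1/2}(\widetilde C_j(N_\omega)-1)_{1\le j\le4J_i-3}$. By Lemma \ref{lem:enc}, $\Xi_i$ has the law of $m_i^{-1}\|\sum_\omega\bar Z_\omega\|_2$, where the vectors $\bar Z_\omega=Z_\omega-\E Z_\omega$ are independent.
The vector $Z_\omega$ vanishes when $N_\omega=0$, and $\|Z_\omega\|_2\le4B_i$ by Lemma \ref{lem:cheb}.
Hence $\sum_\omega\E\|\bar Z_\omega\|_2^p\lesssim B_i^pm_iv_i$ for $p=2,4$. This gives the second moment. For the fourth, use $m_i\ge1\ge v_i$ and the expansion
\[
\E\Big\|\sum\bar Z_\omega\Big\|_2^4\le3\Big(\sum\E\|\bar Z_\omega\|_2^2\Big)^2+\sum\E\|\bar Z_\omega\|_2^4.
\]
If $P=\sum_ja_jC_j$, Parseval's identity and \eqref{eq:kernel} give $\sum_{j\ge1}a_j^2\le4A^2/J_i$. The last claim follows by Cauchy--Schwarz.
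\end{proof}

The last claim is deterministic, so it applies to polynomials that depend on the data. Call level $i$ \emph{good} if $\Xi_i\le1/40$.

\begin{lemma}\label{lem:good}
If level $i$ is good, then $q\in\cI_i$. If level $0$ is good, then
\[
|\check q-q|\le10\big(\ep\min\{w,u\}+2w\Xi_0\big),\qquad\text{where }w=8\sqrt q/J_0+16/J_0^2.
\]
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_{J_i,\phi_i}$. By the choice of $\phi_i$ and Lemma \ref{lem:noise},
\[
\Psi(q)+\ep+2\Xi_i\ge\widehat M_i[\Psi]\ge\widehat M_i[\Psi_{J_i,\theta}]\ge1-\ep-2\Xi_i.
\]
Thus $\Psi(q)\ge1/2$. By \eqref{eq:kernel}, $|\sin(\theta-\phi_i)|\le2/J_i$, and so $|\theta-\phi_i|\le\pi/J_i$.

Now let $i=0$. The denominator of $\check q$ satisfies $\widehat M_0[\Psi^2]\ge(1-\ep)/4-2\Xi_0\ge1/10$. Also, $\check q-q=\widehat M_0[P]/\widehat M_0[\Psi^2]$ with $P=(x-q)\Psi^2$.
In \eqref{eq:angle} we have $\sigma\le|\sin(\psi-\phi_0)|+2/J_0$, so \eqref{eq:kernel} gives $\sigma\sqrt{\Psi(x)}\le4/J_0$. Hence $|P|\le w\Psi$.
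Since also $P(q)=0$ and $|P(x)|\le x+q$,
\[
|M[P]|\le\frac1T\sum_{t\in\cB_k}\min\{w,q^t+q\}\le\ep\min\{w,u\}.
\]
Lemma \ref{lem:noise} with $A=w$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Suppose first that all levels are good. Then $q$ lies in every $\cI_i$, so $|\widehat q-q|\le|\check q-q|$.
We have $\min\{w,u\}\le12\sqrt u/J_0$. Since $J_0^2\ge n_0/16$, we also have $w^2v_0\lesssim u/J_0^2$.
By Lemmas \ref{lem:noise} and \ref{lem:good}, this event contributes $O(uJ_0^{-2}(\ep^2+B_0^2/m_0))$ to $\E(\widehat q-q)^2$.

Otherwise, let $i$ be the highest level that is not good. If $i<\ell$, then $q\in\cI_{i+1}\cap\dots\cap\cI_\ell$, so both $q$ and $\widehat q$ lie in $\cI_{i+1}$.
By \eqref{eq:angle}, $(\widehat q-q)^2\lesssim q/n_i+1/n_i^2$. This bound is trivial if $i=\ell$, since $n_\ell=1$.
By Markov's inequality, level $i$ fails to be good with probability $O(B_i^4v_i/m_i^2)$.
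As $(q/n_i+1/n_i^2)v_i\le2u/n_i$, we obtain
\[
\E(\widehat q-q)^2\lesssim\frac u{J_0^2}\Big(\ep^2+\frac{B_0^2}{m_0}\Big)+\sum_{i=0}^\ell\frac{uB_i^4}{n_im_i^2}.
\]
Here $n_im_i^2=2^in_0m_0^2$, and $B_i=256$ for $i\ge1$. Moreover, $B_0\le256\cdot4^{L/6}\le256e^{L/4}$, so that $B_0^2\le B_0^4\lesssim1+\ep^2m_0\lesssim m_0$.
Since $J_0^2\gtrsim n\min\{n,L\}$,
\[
\E(\widehat q-q)^2\lesssim u\Big(\frac{\ep^2}{n\min\{n,L\}}+\frac g{Tn}\Big).
\]
Multiply by $h^2$ and sum over $k$ using Lemma \ref{lem:enc}. Projection onto $\cP_d$ does not increase the error, so
\[
\E\|\widehat\bp^\star-\bp^\star\|_2^2\lesssim\frac{\ep^2h}{n\min\{n,L\}}+\frac{hg}{Tn}.
\]
We have $hg\le3D$ and $h\le6\max\{H,D/T\}$, so this is $O(\rho_r)$. The $\ell_1$ bound follows by Cauchy--Schwarz.\qed

\section{Lower Bounds}

\subsection{Analysis Framework}

Fix an integer $1\le K\le d/2$. For $x\in[-1/2,1/2]^K$, let $\bp_x$ give mass $(1+x_k)/(2K)$ to symbol $2k-1$ and mass $(1-x_k)/(2K)$ to symbol $2k$. Our instances have $\bp^\star=\bp_\mu$ and $\bp^t=\bp_{x^t}$, where $\mu,x^1,\dots,x^T$ are random and independent of the seeds.

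Let $\beta=\min\{2^b,2K\}$. For a deterministic encoder $W:[2K]\to[2^b]$, let $c_l$ be the number of symbols with the same message as symbol $l$. Under $\bp_x$, this message has probability at least $c_l/(4K)$. So the Fisher information of $W(X)$ about $x_k$ is at most $\iota_k(W)=(c_{2k-1}^{-1}+c_{2k}^{-1})/K$. As in \cite{BHO},
\begin{equation}\label{eq:trace}
\iota_k(W)\le2/K,\qquad\sum_k\iota_k(W)\le\beta/K.
\end{equation}

Set $\Gamma=\min\{2^r,2K/\beta\}$ and $\lambda=\Gamma n\beta/K^2$. We define numbers $\lambda_{tk}$ that depend on the protocol but not on its realized seeds.
\begin{itemize}
\item If $2^r\ge2K/\beta$, which includes the interactive case, we condition on all randomness of the protocol and put $\lambda_{tk}=2n/K$.
\item Otherwise, we condition on the cluster seeds and append each personal seed to its user's message. Personal seeds may be assumed to take finitely many values, since there are finitely many encoders. We put
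\[
\lambda_{tk}=\sum_{u\in\{0,1\}^r}\sum_{j\in[n]}\E\,\iota_k\big(W^{t,j}(\cdot,u,V^{t,j})\big).
\]
\end{itemize}
We also condition on any randomness of the server. In both cases, \eqref{eq:trace} gives the following.
\begin{enumerate}
\item[(P1)] $\sum_k\lambda_{tk}\le K\lambda$ for every $t$.
\item[(P2)] Given any earlier messages, the Fisher information of message $(t,j)$ about $x^t_k$ is at most a constant $w_{tjk}$, and $\sum_jw_{tjk}\le\lambda_{tk}$.
\item[(P3)] For each message, these conditional informations sum over $k$ to at most $\beta/K$.
\end{enumerate}
The set of possible transcripts is finite and does not depend on the $x^t$. We write $I_k(\mu)$ for the Fisher information of the transcript about $\mu_k$, after the $x^t$ are integrated out.

\begin{lemma}\label{lem:reduce}
Let $\cK\subseteq[K]$ with $|\cK|\ge K/2$, and let $0<a\le1/2$. Draw $\mu_k$, $k\in\cK$, independently from the density in Lemma \ref{lem:vt}, and set $\mu_k=0$ otherwise. Suppose that the instance lies in the model with probability at least $0.99$. Suppose also that the transcript law is continuously differentiable in $\mu$, and that $\sum_{k\in\cK}I_k(\mu)\le K/(2a^2)$ for all $\mu$ and all conditioned seeds. Then the worst-case squared $\ell_2$ and $\ell_1$ errors for $\bp_\mu$ are at least $a^2/(80K)$ and $a/80$.
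\end{lemma}
\begin{proof}
Let $\widehat\mu_k$ be $K(\widehat p_{2k-1}-\widehat p_{2k})$ clipped to $[-a,a]$, and let $S=|\cK|^{-1}\sum_{k\in\cK}(\widehat\mu_k-\mu_k)^2\le4a^2$.
Apply Lemma \ref{lem:vt} to each coordinate, given the other coordinates and the conditioned seeds. By Jensen's inequality, $\E S\ge a^2/(1+\pi^2)\ge a^2/11$.
Instances in the model therefore contribute at least $a^2/11-0.04a^2\ge a^2/20$ to $\E S$.
Finally, $\|\widehat\bp-\bp_\mu\|_2^2\ge S/(4K)$ and $\|\widehat\bp-\bp_\mu\|_1\ge K^{-1}\sum_{k\in\cK}|\widehat\mu_k-\mu_k|\ge S/(4a)$.
\end{proof}

\paragraph{The heterogeneous prior.}
Let $\cK=\{k:\sum_t\lambda_{tk}\le2T\lambda\}$. By (P1), $|\cK|\ge K/2$. For an integer $1\le J\le\lambda$, set
\[
R_{tk}=\sqrt{\frac J{64e(\lambda_{tk}+\lambda)}}\le\frac12,\qquad\eta_{tk}=\frac{24Ja}{R_{tk}}.
\]
Given $\mu$, draw all $x_k^t$ independently. If $k\in\cK$ and $\eta_{tk}\le1/2$, use the law $\pi_{\mu_k}$ of Lemma \ref{lem:prior} with radius $R_{tk}$. Otherwise set $x_k^t=0$. In all cases, $\PP(x_k^t\ne\mu_k\mid\mu)\le2\eta_{tk}$.

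\begin{lemma}\label{lem:fisher}
Under this prior, $\sum_{k\in\cK}I_k(\mu)\le2^{10}4^{-J}Tn\beta/K$. If $J\ge n$, the sum is zero.
\end{lemma}
\begin{proof}
\emph{Step 1: information adds over clusters.}
Let $Q_x^{t,j}$ be the conditional probability of message $(t,j)$ of a transcript $y$, given the earlier messages, when $x^t=x$. Put $\Lambda_t(y;x)=\prod_jQ_x^{t,j}$ and $f_t(y;\mu)=\E[\Lambda_t(y;x^t)\mid\mu]$. The transcript has law $\prod_tf_t(y;\mu)$.
The identity $\sum_y\prod_tf_t(y;\mu^{(t)})=1$ holds even when each cluster has its own parameter $\mu^{(t)}$. Differentiating it in $\mu_k^{(t)}$ and $\mu_k^{(t')}$ shows that the scores of different clusters are orthogonal. Thus $I_k=\sum_tI_{tk}$, where $I_{tk}=\E(\partial_kf_t/f_t)^2$.

Let $\PP_x$ be the transcript law $\Lambda_t(y;x)\prod_{t'\ne t}f_{t'}(y;\mu)$, and put
\[
\xi_j=\frac{\partial_kQ_x^{t,j}}{Q_x^{t,j}},\qquad\sigma_{tk}^2(x)=\sum_j\E_x\xi_j^2.
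\]
By (P3), $\sum_k\sigma_{tk}^2(x)\le n\beta/K$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
I_{tk}\le2^{10}4^{-J}\,\E[\sigma_{tk}^2(x^t)\mid\mu].
\end{equation}
If $\eta_{tk}>1/2$, then $I_{tk}=0$. So assume $\eta_{tk}\le1/2$, and write $R=R_{tk}$.

\emph{Step 2: a martingale bound.}
Number the users of cluster $t$ in speaking order. Under $\PP_x$, the $\xi_j$ are martingale differences with conditional variances at most $w_j=w_{tjk}$.
Let $e_m$ denote the $m$-th elementary symmetric polynomial. The sum $e_m(\xi_1,\dots,\xi_j)=\sum_{l\le j}\xi_l\,e_{m-1}(\xi_1,\dots,\xi_{l-1})$ has orthogonal terms, so
\[
\E_xe_m(\xi_1,\dots,\xi_j)^2\le\sum_{l\le j}w_l\,\E_xe_{m-1}(\xi_1,\dots,\xi_{l-1})^2.
\]
We start from $\E_xe_1(\xi_1,\dots,\xi_j)^2\le\sigma_{tk}^2(x)$. Induction on $m$ gives $\E_xe_m(\xi_1,\dots,\xi_j)^2\le\sigma_{tk}^2(x)\,e_{m-1}(w_1,\dots,w_j)$. By (P2),
\begin{equation}\label{eq:mart}
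\E_xe_m(\xi)^2\le\sigma_{tk}^2(x)\frac{\lambda_{tk}^{m-1}}{(m-1)!}.
\end{equation}

\emph{Step 3: low degrees cancel.}
Fix the values $z$ of the coordinates of $x^t$ other than $k$. Evaluate $\xi$ at the point $x=(\mu_k,z)$. Since each $Q^{t,j}$ is affine in the $k$-th coordinate,
\[
\Lambda_t(y;(\zeta,z))=\Lambda_t(y;x)\sum_{m=0}^n(\zeta-\mu_k)^me_m(\xi).
\]
Let $f_z(y)=\int\Lambda_t(y;(\zeta,z))\,d\pi_{\mu_k}(\zeta)$. The atom at $\mu_k$ gives $f_z\ge\Lambda_t(y;x)/2$.
The derivative of $\pi_{\mu_k}$ acts on polynomials by $P\mapsto(1-\eta_{tk})P'(\mu_k)+\int P\,d\dot\nu_{\mu_k}$, and it annihilates those of degree at most $J$. Hence
\[
\partial_kf_z=\Lambda_t(y;x)\sum_{m>J}\alpha_me_m(\xi),\qquad
|\alpha_m|=\Big|\int(\zeta-\mu_k)^m\,d\dot\nu_{\mu_k}\Big|\le\frac{12J}R(2R)^m.
\]
The sum is empty if $J\ge n$. In general, we use \eqref{eq:mart}, $m!\ge(m/e)^m$ and $4eR^2\lambda_{tk}\le J/16$. The norm of the sum in $L^2(\PP_x)$ is then at most
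\[
24J\sigma_{tk}(x)\sum_{m\ge J}\Big(\frac{4eR^2\lambda_{tk}}m\Big)^{m/2}\le32J4^{-J}\sigma_{tk}(x)\le16\cdot2^{-J}\sigma_{tk}(x).
\]
Since $f_t=\E_zf_z$, Cauchy--Schwarz gives $(\partial_kf_t)^2/f_t\le\E_z[(\partial_kf_z)^2/f_z]$. Multiplying by $\prod_{t'\ne t}f_{t'}$ and summing over $y$, we get $I_{tk}\le2^94^{-J}\E_z\sigma_{tk}^2(\mu_k,z)$.
Finally, $x_k^t=\mu_k$ with probability at least $1/2$, independently of $z$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

Take $K=\lfloor d/2\rfloor\ge d/3$. Then $\beta=2^b$ and $2G/3\le\Gamma\le G$. We treat the two terms of $\rho_r$ separately.

\emph{Homogeneous case.} Let $\cK=[K]$ and $x^t=\mu$ for all $t$. By (P3) and the chain rule, $\sum_kI_k\le Tn\beta/K$. This equals $K/(4a^2)$ for $a^2=K^2/(4Tn\beta)$, and $a\le1/2$ by \eqref{eq:cond}. Lemma \ref{lem:reduce} gives the bounds $\Omega(D/(Tn))$ and $\Omega(\sqrt{dD/(Tn)})$.

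\emph{Heterogeneous case.} Use the heterogeneous prior with
\[
J=\lceil L\rceil,\qquad a=\frac{\gamma\ep}{\sqrt{J\lambda}},
\]
where $\gamma$ is a small absolute constant. By \eqref{eq:cond}, $\lambda\ge8n/(3dH)\ge J$, so the prior is defined and $a\le1/2$.
Since $4^{-J}\le G/(\ep^2T)$, Lemma \ref{lem:fisher} gives
\[
\sum_{k\in\cK}I_k\le\frac{2^{10}GK\lambda}{\ep^2\Gamma}\le\frac K{4a^2}
\]
for small $\gamma$.

It remains to check the model constraints. We have $\eta_{tk}\le320\gamma\ep\sqrt{1+\lambda_{tk}/\lambda}$. Let $\delta=1200\gamma$.
By concavity and (P1), the expected number of perturbed pairs in a cluster is at most $\delta\ep K$.
By concavity and the definition of $\cK$, the expected number of clusters that perturb a given pair is at most $\delta\ep T$.
A sum of independent Bernoulli variables with mean at most $\delta A$ reaches $A$ with probability at most $(e\delta)^A$.
As $2\ep K\le s$, the instance lies outside $\cM(s,\ep)$ with probability at most
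\[
T(e\delta)^{\ep K}+K(e\delta)^{\ep T}\le T(e\delta)^{\ln(2T)/3}+d(e\delta)^{\ln d}\le0.01
\]
for small $\gamma$. Lemma \ref{lem:reduce} now applies, and
\[
\frac{a^2}K=\frac{\gamma^2\ep^2K}{J\Gamma n2^b}\gtrsim\frac{\ep^2H}{nL},\qquad a\gtrsim\sqrt{\frac{d\ep^2H}{nL}}.
\]
Since $L\le n$ under \eqref{eq:cond}, the two cases prove the theorem.\qed

\subsection{Proof of Theorem \ref{thm:raw}}

Take $K=1$, so that the samples themselves are one-bit messages. Then $\beta=2$, $\Gamma=1$ and $\lambda=2n$.
The homogeneous prior with $a^2=1/(8Tn)$ gives $\Omega(1/(Tn))$.

For the heterogeneous prior, take $J=\min\{n,\lceil\ln(e+\ep^2T)\rceil\}$ and $a=\gamma\ep/\sqrt{2nJ}$.
By Lemma \ref{lem:fisher}, $I_1=0$ if $J=n$. Otherwise $4^{-J}\le1/(\ep^2T)$, and $I_1\le1/(4a^2)$ as above.
Each cluster perturbs at most $2\le s$ entries. By Markov's inequality, more than $\ep T$ clusters are perturbed with probability at most $\delta\le0.01$. Lemma \ref{lem:reduce} gives $\Omega(\ep^2/(nJ))$.\qed

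\section{Transfer to a New Cluster}

\begin{proof}[Proof of Corollary \ref{cor}]
\emph{Upper bound.} We use a variant of the fine-tuning step of \cite{HLDH}. Each new user applies an independent uniform hash function $[d]\to[2^b]$. Let $\check z_k$ be the fraction of new users whose message equals their hash of $k$. Then $\tilde n\check z_k\sim\Bin(\tilde n,z_k)$, where $z_k=A(p_k^{T+1})$ and $A(p)=2^{-b}+(1-2^{-b})p$. The local estimate $(A^{-1}(\check z_k))_k$ has squared error $O(D/\tilde n)$.

Alternatively, let $\kappa=\ln(d\tilde n)/\tilde n\le2^{-b}\le z_k$, and consider the interval
\[
S_k=\{z\in[2^{-b},1]:(\check z_k-z)^2\le4\kappa z\}.
\]
Project $A(\widehat p_k^\star)$ onto $S_k$ if it is non-empty, and then apply $A^{-1}$.
By Bernstein's tail bound, $\PP(z_k\notin S_k)\le2/(d\tilde n)$.
If $z_k\in S_k$, every $z\in S_k$ satisfies $|\sqrt z-\sqrt{z_k}|\le2\sqrt\kappa$, and so $|z-z_k|\le8\sqrt{\kappa z_k}$.
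The error at $k$ is then at most $\min\{|\widehat p_k^\star-p_k^{T+1}|,16\sqrt{\kappa z_k}\}$.
Use the first bound where $p_k^{T+1}=p_k^\star$, and the second on the at most $s$ other entries. The squared error is $O(\rho_r+\kappa(1+s/2^b))$. We use whichever of the two estimators has the smaller bound.

\emph{Lower bound.} In both priors from the proof of Theorem \ref{thm:low}, set $x^{T+1}=\mu$ and replace $a$ by $\min\{a,K/(2\sqrt{\tilde n\beta})\}$. Decreasing $a$ preserves the bounds on the information and on the perturbation counts. The new cluster adds at most $\tilde n\beta/K\le K/(4a^2)$ to $\sum_kI_k$. Lemma \ref{lem:reduce} thus gives $\Omega(\min\{\rho_r,D/\tilde n\})$.

For the first term, take $K=\lfloor s/2\rfloor$, $\bp^\star=\bp^1=\dots=\bp^T=\bp_0$ and $\bp^{T+1}=\bp_\mu$, with $a^2=K^2/(4\tilde n\beta)$. The assumption on $\tilde n$ gives $a\le1/2$. Only the new cluster carries information about $\mu$, so Lemma \ref{lem:reduce} gives $\Omega(K/(\tilde n\beta))=\Omega(\max\{2^b,s\}/(2^b\tilde n))$.
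\end{proof}

\end{document}
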